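\documentclass[11pt]{amsart}
\usepackage{amsmath,amssymb,amsthm,booktabs}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\newtheorem{ex}[thm]{Example}
\theoremstyle{remark}
\newtheorem{rem}[thm]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\Flat}{Flat}
\DeclareMathOperator{\rank}{rank}

\title[Tree structured models under lossy noise]{Sharp Rank Thresholds for Tree Structured Models under Lossy Noise}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Suppose that a tree model on variables with $r$ states is observed through unknown independent noise. Casanellas, Garrote-L\'opez and Zwiernik proved that the tree is determined up to swapping leaves with their neighbours, provided that all transition and noise matrices are invertible. We find exactly how far the assumption on the noise can be relaxed: the conclusion holds for all noise of rank at least $m$ if and only if $m>(r+\sqrt r)/2$. Otherwise we construct trees of different shapes with the same noisy distribution, and for $m\le (r+1)/2$ no feature of the tree is identifiable. Pairwise marginals, on which distance methods rely, suffice if and only if $m>(3r+1)/4$, and three-way marginals lower this threshold by at most two. For linear models with $n$-dimensional variables the exact threshold is $3n/4$.
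\end{abstract}

\maketitle

\section{Introduction}

Trees are the graphical models whose structure is easiest to learn. With clean data, the algorithm of Chow and Liu \cite{CL} recovers the tree from pairwise marginals. When every variable passes through its own unknown noise channel, some ambiguity appears. For Gaussian and binary variables, Katiyar et al.\ \cite{KHC,KSC} showed that the true tree $T^*$ is determined up to a class $[T^*]$, whose members differ by swapping leaves with their neighbours.

Casanellas, Garrote-L\'opez and Zwiernik \cite[Theorems 4.2 and 6.3]{CGZ} extended this to variables with $r$ states and to linear models; the discrete case was found independently in \cite{KBSC}. Their proof uses the log-determinant distance, and so it needs every noise matrix to be invertible. This excludes a sensor that cannot tell two of the states apart, and more generally any coarsening of the data. For such \emph{lossy} noise the distances are infinite. We keep the assumptions on the tree model and ask how much rank the noise may lose.

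Our main result, Theorem~\ref{th:main}, gives the exact answer for every $r$ and every number $d\geq 4$ of variables. The class $[T^*]$ is identifiable under all noise of rank at least $m$ if and only if
\[
m\;>\;\frac{r+\sqrt r}{2}.
\]
Above this bound, four-way marginals are enough. At or below it, even the unlabelled tree is not identifiable. Thus invertibility cannot be replaced by any smaller rank when $r\le 4$, whereas for large $r$ almost half of the rank can be lost. A second threshold lies slightly lower: for large $d$, some feature of the tree is identifiable if and only if $m>(r+1)/2$ (Theorem~\ref{th:nothing}).

We also determine how far the method of \cite{CGZ} can be taken. Pairwise marginals identify $[T^*]$ if and only if $m>(3r+1)/4$ (Theorem~\ref{th:pairs}), so no distance computed from them can reach the true threshold. Three-way marginals, which under invertibility even yield the parameters of a latent tree model up to relabelling of hidden states \cite{Chang}, hardly help (Theorem~\ref{th:triples}). For linear models in dimension $n$ the threshold is $3n/4$, and Gaussian models attain it (Theorem~\ref{th:linear}). The table lists the smallest sufficient rank $m$.

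\begin{center}
\begin{tabular}{lccccccc}
\toprule
number of states $r$ & 2&3&4&5&9&20&64\\
\midrule
some feature of $T^*$ ($d$ large) &2&3&3&4&6&11&33\\
$[T^*]$ from the full distribution &2&3&4&4&7&13&37\\
$[T^*]$ from triples &2&3&4&4 or 5&7 or 8&15 or 16&48 or 49\\
$[T^*]$ from pairs &2&3&4&5&8&16&49\\
\bottomrule
\end{tabular}
\end{center}

Reading a tree from the ranks of flattenings is an idea of Eriksson \cite{Eriksson} and of Allman and Rhodes \cite{AR}. The closest earlier result is \cite[Corollary 3]{AR}: a trivalent latent tree with $r$ hidden and $m$ observed states is identifiable for \emph{generic} parameters if $r<m^2$. The statements here, like those of \cite{CGZ}, concern \emph{all} parameters, and the threshold turns out to be of order $r/2$ instead of $\sqrt r$. The quartet tests of \cite{Anand,IPS} assume that the observation matrices have full hidden rank. A remark after Lemma~1 of \cite{KBSC} says that $[T^*]$ can be recovered whenever each variable is dependent on its noisy copy. Read literally this is the case $m=2$, and it holds only for $r=2$. The main results of \cite{KBSC} concern invertible symmetric noise and are not affected.

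Section~\ref{sec:problem} fixes the model. Section~\ref{sec:phylo} recalls quartets and proves a rank inequality for flattenings. Section~\ref{sec:identify} contains the main theorem and its construction. Section~\ref{sec:marginals} treats pairs and triples, and Section~\ref{sec:linear} treats linear models. The following notation is used throughout:
\begin{enumerate}
\item[$\R^r$] the functions on $[r]=\{1,\dots,r\}$, with the pointwise product $fg$, the constant function $\one$, and $\langle f,g\rangle=\frac1r\sum_x f(x)g(x)$;
\item[$J$] the $r\times r$ matrix with all entries $1/r$;
\item[$K$] the matrix $(I+J)/2$, which fixes $\one$ and halves every $f\perp\one$.
\end{enumerate}

\section{The model}\label{sec:problem}

\subsection{Tree distributions with lossy noise}

Let $T$ be a tree on $V=\{1,\dots,d\}$, where $d\ge4$, and let $r\geq 2$ and $1\le m\le r$. A vector $X\in[r]^V$ is generated by a root distribution and a transition matrix $M^{uv}$ for every edge $u\to v$ directed away from the root. We observe $X^e$. Given $X$, its coordinates are independent and $\P(X_i^e=y\mid X)=M^i(X_i,y)$, where $M^i$ is a stochastic $r\times r$ matrix.

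Call a square stochastic matrix \emph{admissible} if it is invertible and all its entries are positive. We assume:
\begin{enumerate}
\item[(N1)] The root distribution is positive and every $M^{uv}$ is admissible.
\item[(N2)] Every noise matrix $M^i$ has rank at least $m$.
\end{enumerate}
Condition (N1) says that $X$ has a positive distribution with an invertible joint table on each edge, so it does not depend on the root. Positivity is part of the definition of a tree distribution in \cite[Section 2.1]{CGZ}, and invertibility is assumption (A2) there. We write $\cN_{r,m}(T)$ for the set of distributions of $X^e$ that arise under (N1) and (N2).

For $G\subseteq V$ and $u\in V$, the \emph{likelihood space of $G$ at $u$} is the span of the functions $x\mapsto\P(X_G^e=y\mid X_u=x)$. It contains $\one$. If $G=\{i\}$, it is the column space of $M^i$ multiplied on the left by invertible matrices, so its dimension is at least $m$.

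\subsection{Identifiability}

As in \cite{CGZ}, let $T^e$ be $T$ with a new leaf $i^e$ attached to each vertex $i$. Then $(X,X^e)$ is Markov with respect to $T^e$. Suppressing the vertices of degree two gives a leaf-labelled tree $\overline{T^e}$, and $[T]$ is the set of trees $S$ with $\overline{S^e}=\overline{T^e}$. By \cite[Proposition 4.3]{CGZ}, these are the trees obtained from $T$ by swapping leaves with their neighbours. In particular they are all isomorphic to $T$.

\begin{defn}
Fix $r$, $m$ and $d$. A function $\varphi$ of the tree is \emph{identifiable from $t$-way marginals} if $\varphi(T)=\varphi(S)$ whenever some $p\in\cN_{r,m}(T)$ and $q\in\cN_{r,m}(S)$ agree on every set of $t$ coordinates. For $t=d$ we simply say that $\varphi$ is \emph{identifiable}.
\end{defn}

In these terms, \cite[Theorem 4.2]{CGZ} says that $[T]$ is identifiable for $m=r$.

\section{Quartets and flattenings}\label{sec:phylo}

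\subsection{Quartets}

For distinct $i,j,k,l\in V$, say that $T$ \emph{displays} $ij|kl$ if the path from $i$ to $j$ and the path from $k$ to $l$ have no common vertex. The same then holds for the corresponding leaves of $\overline{T^e}$, and conversely. A leaf-labelled tree without vertices of degree two is determined by the quartets that it displays \cite[Section 6.3]{SS}. Hence the displayed quartets determine $[T]$.

\begin{lem}\label{lem:quartet}
\begin{enumerate}
\item[(a)] If $T$ does not display $ij|kl$, then there is $w\in V$ such that, given $X_w$, either $(X_i^e,X_k^e)$ is independent of $(X_j^e,X_l^e)$, or $(X_i^e,X_l^e)$ is independent of $(X_j^e,X_k^e)$.
\item[(b)] If $T$ displays $ij|kl$, then there are $u\ne v$ in $V$ such that $X_i^e,X_j^e,X_k^e,X_l^e$ are independent given $(X_u,X_v)$. The conditional laws of the first two depend only on $X_u$, and those of the last two only on $X_v$.
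\end{enumerate}
\end{lem}

\begin{proof}
In (a), let $w$ lie on both paths. In $T^e-w$ the leaves $i^e,j^e$ are in different components, and so are $k^e,l^e$. The pairs of these leaves that share a component therefore all belong to $\{i^ek^e,j^el^e\}$ or all belong to $\{i^el^e,j^ek^e\}$. In (b), let $u$ and $v$ be the closest vertices of the two paths. Both claims now follow from the Markov property on $T^e$.
\end{proof}

\subsection{A rank inequality}

For disjoint $G,G'\subseteq V$, the \emph{flattening} $\Flat_{G|G'}$ is the joint probability table of $X_G^e$ and $X_{G'}^e$. If these two vectors are independent given some $X_w$, it has rank at most $r$.

To bound ranks from below, let $P$ be an $r\times r$ matrix and put
\begin{equation}\label{eq:Phi}
\Phi_P(f_1,f_2,f_3,f_4)=\sum_{x,y}P(x,y)f_1(x)f_2(x)f_3(y)f_4(y).
\end{equation}
Given subspaces $A_1,\dots,A_4\subseteq\R^r$, we regard $\Phi_P$ as a bilinear form on $(A_1\otimes A_3)\times(A_2\otimes A_4)$. In Lemma~\ref{lem:quartet}(b), let $P$ be the joint table of $(X_u,X_v)$, let $A_1,A_2$ be the likelihood spaces of $i,j$ at $u$, and let $A_3,A_4$ be those of $k,l$ at $v$. Then $\Flat_{ik|jl}$ lists the values of this form on two spanning sets, so it has the same rank as the form.

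\begin{lem}\label{lem:rank}
Suppose that $P$ has positive entries and that $\dim A_i\ge m\geq r/2$ for all $i$. Then
\[
\rank\Phi_P\;\ge\;(2m-r)\cdot\max\{2m-r,\ \dim(A_3\cap A_4)\}.
\]
\end{lem}

\begin{proof}
By Gaussian elimination, exactly $\dim A_1$ states occur as the first nonzero position of a vector in $A_1$. Exactly $\dim A_2$ states occur as the last nonzero position of a vector in $A_2$. So the set $Q$ of states with both properties has at least $2m-r$ elements. For $a\in Q$ choose $f_a\in A_1$ vanishing before $a$ and $g_a\in A_2$ vanishing after $a$, with $f_a(a)=g_a(a)=1$. Then $f_ag_b=0$ for $a>b$, and $f_ag_a$ is the indicator of $a$.

Consider the block matrix whose $(a,b)$ block, for $a,b\in Q$, represents the form $(h,h')\mapsto\Phi_P(f_a,g_b,h,h')$ on $A_3\times A_4$. It is block triangular, so its rank is at least the sum of the ranks of its diagonal blocks. The block $(a,a)$ is the restriction to $A_3\times A_4$ of
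\[
(h,h')\mapsto\sum_yP(a,y)h(y)h'(y),
\]
which is an inner product on $\R^r$. This restriction has rank at least $2m-r$ by Sylvester's inequality, and at least $\dim(A_3\cap A_4)$ by positive definiteness.
\end{proof}

\section{Identifying the tree under lossy noise}\label{sec:identify}

\subsection{The threshold}

The examples that prove sharpness use the following operation.

\begin{defn}
Let $T$ contain a path $w-u-v-z$ in which $u$ and $v$ have degree two. The tree $S$ obtained by replacing the edge $vz$ with $uz$ is a \emph{fold} of $T$.
\end{defn}

A fold has one more leaf than $T$, so it is not isomorphic to $T$ and does not belong to $[T]$. Every chain with $d\ge4$ vertices has a fold. For $d=4$ the fold is a star.

\begin{thm}\label{th:main}
The class $[T]$ is identifiable if and only if $m>(r+\sqrt r)/2$. More precisely:
\begin{enumerate}
\item[(a)] Let $m>(r+\sqrt r)/2$ and $p\in\cN_{r,m}(T)$. Then $T$ displays $ij|kl$ if and only if $\Flat_{ik|jl}$ and $\Flat_{il|jk}$ both have rank greater than $r$.
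\item[(b)] Let $m\le(r+\sqrt r)/2$. Then $\cN_{r,m}(T)\cap\cN_{r,m}(S)\neq\emptyset$ whenever $S$ is a fold of $T$.
\end{enumerate}
\end{thm}

\begin{proof}[Proof of (a)]
If the quartet is not displayed, one of the two ranks is at most $r$ by Lemma~\ref{lem:quartet}(a). If it is displayed, Lemmas~\ref{lem:quartet}(b) and~\ref{lem:rank} show that both ranks are at least $(2m-r)^2>r$.
\end{proof}

Part (b) is proved in the next two subsections. A small case shows the mechanism.

\begin{ex}\label{ex:four}
Let $r=4$ and $m=3$. Take independent fair bits $\alpha,\beta$, and obtain $\alpha',\beta'$ by flipping them independently with probability $1/4$. The four-state variables $U=(\alpha,\beta')$ and $U'=(\alpha',\beta)$ have a positive invertible joint table. Each of
\[
Z_1=(\alpha,\alpha\beta'),\quad Z_2=(\alpha,(1-\alpha)\beta'),\quad
Z_3=(\beta,\beta\alpha'),\quad Z_4=(\beta,(1-\beta)\alpha')
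\]
takes three values. The first two are functions of $U$ and the last two are functions of $U'$, so they form a quartet $12|34$ with hidden edge $U-U'$.

Given $H=(\alpha,\beta)$, however, only one of $Z_1,Z_2$ is random, and only one of $Z_3,Z_4$. The four variables are therefore independent given $H$. So they also form a star whose centre has four states.
\end{ex}

\subsection{From four subspaces to two tree models}

Fix a partition of $[r]$ into $m$ nonempty blocks, and let $\cA$ be the space of functions that are constant on blocks. Let $N$ be the noise matrix that replaces a state with a uniform state of the same block. It has rank $m$ and column space $\cA$.

The \emph{standard model} on a tree has $K$ on every edge and noise $N$ at every vertex. The space $\cA$ is closed under products and $K\cA\subseteq\cA$. By induction from the leaves, every likelihood space of a standard model at its root is contained in $\cA$.

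\begin{prop}\label{prop:realize}
Let $t\in\{2,3,4\}$. Let $P$ be a positive invertible probability table on $[r]^2$, let $A_1,\dots,A_4$ be subspaces of dimension at least $m$ containing $\one$, and let $R,R'$ be invertible matrices fixing $\one$. Suppose that
\begin{equation}\label{eq:identity}
\Phi_P(f_1,f_2,f_3,f_4)=\big\langle (Rf_1)(Rf_2),\,(R'f_3)(R'f_4)\big\rangle
\end{equation}
whenever $f_i\in A_i$ and at most $t$ of the $f_i$ differ from $\one$. If $S$ is a fold of $T$, then there are $p\in\cN_{r,m}(T)$ and $q\in\cN_{r,m}(S)$ with the same $t$-way marginals. If $t=4$, then $p=q$.
\end{prop}

\begin{proof}
Put $R_1=R_2=R$ and $R_3=R_4=R'$. Choose invertible matrices $G_i$ with $G_i\one=\one$ and $G_i\cA\subseteq A_i$, and set
\[
L_i=(1-\varepsilon)J+\varepsilon G_i,\qquad
L_i'=R_iL_i=(1-\varepsilon)J+\varepsilon R_iG_i.
\]
These matrices fix $\one$ and induce invertible maps on $\R^r/\R\one$. For small $\varepsilon>0$ their entries are positive, so they are admissible. Moreover $L_i\cA\subseteq A_i$.

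Let $V_1$ and $V_4$ be the components of $T-\{u,v\}$ containing $w$ and $z$, and let $V_2=\{u\}$ and $V_3=\{v\}$. Both models are standard on $V_1$ and $V_4$, rooted at $w$ and $z$. Their remaining parameters are as follows.
\begin{itemize}
\item On $T$, the pair $(X_u,X_v)$ has table $P$. The edges $u\to w$ and $v\to z$ carry $L_1$ and $L_4$. The noise is $L_2N$ at $u$ and $L_3N$ at $v$.
\item On $S$, the variable $X_u$ is uniform. The edges $u\to w$, $u\to v$ and $u\to z$ carry $L_1'$, $L_3'$ and $L_4'$. The noise is $L_2'N$ at $u$ and $N$ at $v$.
\end{itemize}
Both satisfy (N1) and (N2).

For each $i$ take an event that depends only on $X^e_{V_i}$. Let $g_i\in\cA$ be its probability in the standard model on $V_i$, as a function of the root state, and put $f_i=L_ig_i\in A_i$. The intersection of the four events has probability equal to the left side of \eqref{eq:identity} on $T$, and to the right side on $S$. The sure event gives $f_i=\one$, and a set of $t$ vertices meets at most $t$ of the sets $V_i$. This proves both claims.
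\end{proof}

\subsection{Moving a branching point}

Two functions of a noisy copy of a variable are usually dependent given the original variable. Example~\ref{ex:four} avoids this by making one of them constant. To reach the threshold for every $r$, we need to divide the states between the two functions in any proportion. Rational interpolation allows this.

\begin{lem}\label{lem:gadget}
For all $1\le s\le n$ there are an admissible $n\times n$ matrix $W$ and subspaces $A,B\subseteq\R^n$ containing the constants, with $\dim A=s$ and $\dim B=n+1-s$, such that
\begin{equation}\label{eq:mult}
W(fg)=(Wf)(Wg)\qquad\text{for all }f\in A,\ g\in B.
\end{equation}
\end{lem}

\begin{proof}
Let $q(\xi)=\prod_{j=1}^{n-1}(\xi-j-\frac12)$, and let $\mathcal F$ be the space of rational functions $h/q$ with $\deg h<n$. Evaluation at $1,\dots,n$ is an isomorphism from $\mathcal F$ to $\R^n$, and we use it to identify the two spaces. Evaluation at $n+1,\dots,2n$ is also an isomorphism. Hence
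\[
(Wf)(x)=f(n+x),\qquad f\in\mathcal F,\ x\in[n],
\]
defines an invertible matrix. It fixes the constants, which belong to $\mathcal F$. By Lagrange's formula,
\[
W(x,y)=\frac{q(y)}{q(n+x)}\prod_{y'\in[n]\setminus\{y\}}\frac{n+x-y'}{y-y'}.
\]
Here $q(n+x)>0$, while $q(y)$ and the product both have sign $(-1)^{n-y}$. So $W$ is admissible.

Factor $q=q_1q_2$ with $\deg q_1=s-1$ and $\deg q_2=n-s$, and put
\[
A=\{h/q_1:\deg h\le s-1\},\qquad B=\{h/q_2:\deg h\le n-s\}.
\]
These subspaces of $\mathcal F$ contain the constants and have the stated dimensions. For $f\in A$ and $g\in B$ the rational function $fg$ again lies in $\mathcal F$. Thus both sides of \eqref{eq:mult} take the value $f(n+x)g(n+x)$ at $x$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:main}(b)]
Let $k=\lfloor\sqrt r\rfloor$. The integer $2m-r$ is at most $k$, so $m\le\lfloor(r+k)/2\rfloor$. Since $k^2\le r$, we can place the $r$ states in the cells of a $k\times k$ array so that no cell is empty.

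Let row $a$ contain $n_a$ states. Since $k\le\lfloor(r+k)/2\rfloor\le r$, there are integers $1\le s_a\le n_a$ with $\sum_as_a=\lfloor(r+k)/2\rfloor$. Apply Lemma~\ref{lem:gadget} to each row, with parameters $s_a$ and $n_a$, and take direct sums over the rows. This gives an invertible stochastic matrix $W$, with $W(x,y)>0$ exactly when $x$ and $y$ are in the same row. It also gives subspaces $A_1,A_2$ containing $\one$, with
\[
\dim A_1=\lfloor(r+k)/2\rfloor,\qquad \dim A_2=\sum_a(n_a+1-s_a)=\lceil(r+k)/2\rceil.
\]
The identity $W(f_1f_2)=(Wf_1)(Wf_2)$ holds on each row, and hence for all $f_1\in A_1$ and $f_2\in A_2$. The same construction on the columns gives $W'$, $A_3$ and $A_4$.

Put $P=\frac1rW^{\top}W'$. This is an invertible probability table. For any states $x,y$ there is a state $h$ in the row of $x$ and the column of $y$, so $P(x,y)\ge\frac1rW(h,x)W'(h,y)>0$. Finally, for all $f_i\in A_i$,
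\begin{align*}
\Phi_P(f_1,f_2,f_3,f_4)&=\langle W(f_1f_2),W'(f_3f_4)\rangle\\
&=\langle (Wf_1)(Wf_2),(W'f_3)(W'f_4)\rangle.
\end{align*}
Proposition~\ref{prop:realize} with $R=W$, $R'=W'$ and $t=4$ completes the proof.
\end{proof}

\begin{rem}
Positivity in (N1) is needed for part (a), even when $m=r-1$. Take the standard model on the chain $1-2-3-4$, and change the matrix on the edge $23$ to $(I+N)/2$. This matrix is invertible and is not a permutation, but it acts on $\cA$ as the identity. Reattaching $4$ to $2$ therefore leaves the noisy distribution unchanged.
\end{rem}

\subsection{When nothing is identifiable}

Just below the threshold of Theorem~\ref{th:main} some information on the tree survives. It disappears at half the rank.

\begin{thm}\label{th:nothing}
\begin{enumerate}
\item[(a)] If $m\le(r+1)/2$, then every identifiable function of the tree is constant.
\item[(b)] If $m>(r+1)/2$ and $d>2^{r-m+1}$, then the property of being a star is identifiable.
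\end{enumerate}
\end{thm}

\begin{proof}
(a) Any two trees on $V$ are joined by a sequence of exchanges of one edge. So it suffices to show that two trees which differ in one edge share a noisy distribution.

Since $m-1\le r-m$, there is an orthogonal matrix $O$ that fixes $\one$ and maps $\cA\cap\one^\perp$ into $\cA^\perp$. For small $\varepsilon>0$ the matrix $L=J+\varepsilon O(I-J)$ is admissible, and
\[
\langle f,Lg\rangle=\langle f,\one\rangle\langle g,\one\rangle\qquad\text{for all }f,g\in\cA.
\]
Take the standard model on both components of the common forest. Join them by either of the two edges, put $L$ on that edge, and give its tail the uniform distribution. By the displayed identity, the observations on the two components are independent, and each has the law of the standard model with a uniform root. As $K$ is symmetric, this law does not depend on the root. The two trees thus give the same distribution.

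(b) For a star, all coordinates of $X^e$ are independent given the centre, so every flattening has rank at most $r$. We show that every other tree has a flattening of larger rank.

Such a tree has an edge $uv$ between two inner vertices. We may assume that the side of $v$ has more than $2^{r-m}$ vertices. Root the tree at $u$. For $b$ on the side of $v$, let $D(b)$ consist of $b$ and its descendants, and let $B_b$ be the likelihood space of $D(b)$ at $b$. Suppose that $b$ has $c$ children. Then $B_b=C_0C_1\cdots C_c$, where the $C_j$ are the likelihood spaces at $b$ of $\{b\}$ and of the sets $D(b')$ for the children $b'$. Here a product of spaces means the span of the products of their elements. The space belonging to $b'$ is $M^{bb'}B_{b'}$ and has dimension $\dim B_{b'}$. Number the spaces so that $C_0$ has the largest dimension.

We claim that $C_j\subseteq C_0\cdots C_{j-1}$ for some $b$ and some $j\ge1$. Otherwise each factor strictly enlarges the product, because all factors contain $\one$. The numbers $e_b=\dim B_b-m\geq0$ then satisfy $e_{b'}\le e_b-c$ for each child $b'$. It follows by induction that $|D(b)|\le2^{e_b}$: this is clear for $c=0$, and for $c\ge1$ we have $e_b\geq1$ and
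\[
|D(b)|\le1+c\,2^{e_b-c}\le 1+2^{e_b-1}\le2^{e_b}.
\]
For $b=v$ this contradicts $|D(v)|>2^{r-m}$, which proves the claim.

Let $G,G'\subseteq D(b)$ be the disjoint sets corresponding to $A_3=C_0\cdots C_{j-1}$ and $A_4=C_j$. Then $\dim(A_3\cap A_4)\ge m$. Let $i\ne v$ be a neighbour of $u$, and let $A_1,A_2$ be the likelihood spaces of $i$ and $u$ at $u$. By the Markov property, the flattening for $\{i\}\cup G$ and $\{u\}\cup G'$ represents $\Phi_P$ on these four spaces, where $P$ is the positive joint table of $(X_u,X_b)$. Since $2m-r\geq 2$, Lemma~\ref{lem:rank} shows that its rank is at least $(2m-r)m\ge2m>r$.
\end{proof}

\section{Learning from low-order marginals}\label{sec:marginals}

The Chow--Liu algorithm and Neighbor-Joining on log-determinant distances, the two methods studied in \cite{CGZ}, use only pairwise marginals. We now show that every such method needs substantially more rank than Theorem~\ref{th:main} requires.

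\subsection{Pairs}

We state the positive part for random vectors, so that it also applies in Section~\ref{sec:linear}. Write $C_{ik|jl}$ for the cross-covariance matrix of $(X_i^e,X_k^e)$ and $(X_j^e,X_l^e)$. Upper bounds on the ranks of such matrices by separation are standard; see \cite{STD}.

\begin{lem}\label{lem:cov}
Let $(X,X^e)$ be Markov with respect to $T^e$, with square-integrable variables in $\R^n$. Suppose that
\begin{enumerate}
\item[(C1)] for all $i,u\in V$, the mean $\E[X_i^e\mid X_u]$ is affine in $X_u$, with a linear part $F_{iu}$ of rank at least $s$;
\item[(C2)] for all $u\ne v$, the covariance matrix of $(X_u,X_v)$ is positive definite.
\end{enumerate}
If $s>3n/4$, then $T$ displays $ij|kl$ if and only if $C_{ik|jl}$ and $C_{il|jk}$ both have rank greater than $n$.
\end{lem}

\begin{proof}
The cross-covariance of conditionally independent vectors equals that of their conditional means. In case (a) of Lemma~\ref{lem:quartet} these means are affine in $X_w$, so one of the two ranks is at most $n$. In case (b), let $\Sigma$ be the covariance matrix of $(X_u,X_v)$. Then
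\[
C_{ik|jl}=\begin{pmatrix}F_{iu}&0\\0&F_{kv}\end{pmatrix}\Sigma
\begin{pmatrix}F_{ju}&0\\0&F_{lv}\end{pmatrix}^{\!\top}.
\]
As $\Sigma$ is invertible, Sylvester's inequality gives rank at least $4s-2n>n$. The same holds with $k$ and $l$ exchanged.
\end{proof}

\begin{thm}\label{th:pairs}
The class $[T]$ is identifiable from pairwise marginals if and only if $m>(3r+1)/4$.
\end{thm}

\begin{proof}
Encode the states by $0$ and the unit vectors of $\R^n$, where $n=r-1$. Every function of a state is then affine. The likelihood space of $i$ at $u$ has dimension at least $m-1$ modulo constants, which gives (C1) with $s=m-1$. Since $(X_u,X_v)$ has full support, $f(X_u)+g(X_v)$ is constant only if $f$ and $g$ are constant. This gives (C2). Lemma~\ref{lem:cov} proves identifiability when $m-1>3(r-1)/4$, that is, when $m>(3r+1)/4$.

For the converse, take an orthogonal decomposition $\one^\perp=E_1\oplus\cdots\oplus E_4$ with $\dim E_i\le\lceil(r-1)/4\rceil$. The spaces $A_i=E_i^\perp$ contain $\one$ and have dimension at least $\lfloor(3r+1)/4\rfloor$. Let $R$ halve $E_1\oplus E_2$ and fix its orthogonal complement. Let $R'$ do the same for $E_3\oplus E_4$. Both matrices are symmetric, and $RR'=K$. Take $P=K/r$, so that
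\begin{equation}\label{eq:K}
\Phi_P(f_1,f_2,f_3,f_4)=\langle f_1f_2,K(f_3f_4)\rangle.
\end{equation}

We check \eqref{eq:identity} for $t=2$. If $f_3=f_4=\one$, it reads $\langle f_1,f_2\rangle=\langle Rf_1,Rf_2\rangle$. This holds because the projections of $f_1$ and $f_2$ to $E_1\oplus E_2$ lie in $E_2$ and $E_1$ respectively, and so are orthogonal. The case $f_1=f_2=\one$ is symmetric. Otherwise each of the two pairs contains $\one$, and the identity reads $\langle f,Kg\rangle=\langle Rf,R'g\rangle$. Proposition~\ref{prop:realize} applies.
\end{proof}

\subsection{Triples}

Third moments can be matched too, if orthogonality is replaced with disjointness of supports.

\begin{thm}\label{th:triples}
If $m\le\lfloor3r/4\rfloor-1$, then $[T]$ is not identifiable from three-way marginals, and neither is the unlabelled tree.
\end{thm}

\begin{proof}
For $r\le3$ this follows from Theorem~\ref{th:main}(b), so let $r\geq4$. Partition $[r]$ into nonempty sets $\Omega_1,\dots,\Omega_4$ of size at most $\lceil r/4\rceil$. Put $\Lambda=\Omega_3\cup\Omega_4$ and $\Lambda'=\Omega_1\cup\Omega_2$. Write $Z(\Gamma)$ for the functions that are supported on $\Gamma$ and sum to zero, and define
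\begin{align*}
A_1&=\R\one\oplus Z(\Lambda)\oplus Z(\Omega_2),&A_3&=\R\one\oplus Z(\Lambda')\oplus Z(\Omega_4),\\
A_2&=\R\one\oplus Z(\Lambda)\oplus Z(\Omega_1),&A_4&=\R\one\oplus Z(\Lambda')\oplus Z(\Omega_3).
\end{align*}
Then $\dim A_i=r-|\Omega_i|-1\ge m$. Let $R$ halve $Z(\Lambda')$ and fix its orthogonal complement, and let $R'$ do the same for $Z(\Lambda)$. Again take $P=K/r$.

We check \eqref{eq:identity} for $t=3$. By multilinearity we may assume that each $f_i$ equals $\one$ or lies in one of the other two summands of $A_i$, and that at least one equals $\one$. Put $\mu=\langle f_1f_2,f_3f_4\rangle$. The right side of \eqref{eq:identity} is $2^{-j}\mu$, where $j$ counts the functions that are halved. By \eqref{eq:K}, the left side is
\[
\tfrac12\mu+\tfrac12\langle f_1,f_2\rangle\langle f_3,f_4\rangle.
\]
This equals $\mu$ if one of the pairs $(f_1,f_2)$, $(f_3,f_4)$ is $(\one,\one)$. Otherwise it equals $\mu/2$, because one pair consists of $\one$ and a function with sum zero. So we may assume that $\mu\ne0$.

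The functions different from $\one$ are then all supported on $\Lambda$ or all supported on $\Lambda'$. By symmetry, suppose the former. Then $R$ fixes $f_1$ and $f_2$. At most one of $f_3,f_4$ differs from $\one$, since $\Omega_3$ and $\Omega_4$ are disjoint. If neither does, both sides equal $\mu$. If one does, then $j=1$, and $\mu\ne0$ forces $(f_1,f_2)\ne(\one,\one)$. In that case both sides equal $\mu/2$. Proposition~\ref{prop:realize} completes the proof.
\end{proof}

Consequently, throughout the range $(r+\sqrt r)/2<m<\lfloor3r/4\rfloor$, marginals of order four identify $[T]$ and marginals of order three do not. We have not determined the exact threshold for triples. Theorems~\ref{th:pairs} and~\ref{th:triples} do not cover $\lfloor3r/4\rfloor\le m\le(3r+1)/4$. This is two values of $m$ if $r\equiv1\pmod4$, and one value otherwise.

\section{The threshold for linear models}\label{sec:linear}

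We finish with the linear models of \cite[Section 6]{CGZ}. Let $(X,X^e)$ be Markov with respect to $T^e$, with square-integrable variables in $\R^n$. The counterparts of (N1) and (N2) are:
\begin{enumerate}
\item[(NL1)] For every edge $uv$ of $T$, the means $\E[X_v\mid X_u]$ and $\E[X_u\mid X_v]$ are affine with invertible linear parts, and the covariance matrix of $(X_u,X_v)$ is positive definite.
\item[(NL2)] For every $i$, the mean $\E[X_i^e\mid X_i]$ is affine with a linear part of rank at least $s$.
\end{enumerate}
Theorem 6.3 of \cite{CGZ} covers the case $s=n$. Gaussian distributions carry no information beyond second moments, and for this reason the pairwise threshold is now the true one.

\begin{thm}\label{th:linear}
Assume (NL1) and (NL2). If $s>3n/4$, then the covariance matrix of $X^e$ determines $[T]$. If $s\le3n/4$ and $S$ is a fold of $T$, then there are Gaussian models on $T$ and $S$ that satisfy both assumptions and give the same distribution of $X^e$.
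\end{thm}

\begin{proof}
Iterating conditional expectations along a path gives (C1). For (C2), let $v'$ be the neighbour of $v$ on the path to $u$. The residual $\eta=X_v-\E[X_v\mid X_{v'}]$ has positive definite covariance by (NL1), and it is uncorrelated with $X_u$ and $X_{v'}$. Hence the variance of $a^\top X_u+b^\top X_v$ is at least that of $b^\top\eta$. It vanishes only if $b=0$, and then also $a=0$. Lemma~\ref{lem:cov} gives the first claim.

For the second, let $w-u-v-z$ and $V_1,\dots,V_4$ be as in the proof of Proposition~\ref{prop:realize}. Split the $n$ coordinates into sets $I_1,\dots,I_4$ of size at most $\lceil n/4\rceil$. Different coordinates will be independent scalar Gaussian tree models with mean zero and unit variances. Each coordinate of each vertex is multiplied by a \emph{gain} and observed with additive Gaussian noise that brings its variance to $5$.

In both models, the vertices of $V_j$ have gain zero in the coordinates of $I_j$. All other gains are $1$ and all edge correlations are $1/2$, with the following exceptions on $S$.
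\begin{itemize}
\item In the coordinates of $I_3\cup I_4$, the edge $uz$ has correlation $1/4$.
\item In the coordinates of $I_1\cup I_2$, the edge $uw$ has correlation $1/4$, and the nonzero gains of $u$ and $v$ are $1/2$ and $2$ respectively.
\end{itemize}
Both models satisfy (NL1), and (NL2) holds because $n-\lceil n/4\rceil=\lfloor3n/4\rfloor\ge s$. Before the zero gains are imposed, the covariances of the observations at $w,u,v,z$ are
\[
\begin{array}{l|cccccc}
 &wu&wv&wz&uv&uz&vz\\\hline
T&1/2&1/4&1/8&1/2&1/4&1/2\\
S,\ I_3\cup I_4&1/2&1/4&1/8&1/2&1/4&1/8\\
S,\ I_1\cup I_2&1/8&1/4&1/8&1/2&1/4&1/2
\end{array}
\]
Covariances within each $V_j$ are the same in both models. Covariances between two of these sets are the entries above, multiplied by factors common to both models. Thus the only discrepancies are between $V_3$ and $V_4$ in the coordinates of $I_3\cup I_4$, and between $V_1$ and $V_2$ in those of $I_1\cup I_2$. The zero gains remove them, so the two centred Gaussian distributions coincide.
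\end{proof}

\end{document}
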